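# Neural feedback approximation for degenerate stochastic control: error estimates by covering numbers of optimal trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider direct policy learning for finite-horizon stochastic control with Lipschitz data, a compact convex control set, and a diffusion that may be controlled and degenerate. Suppose that, at each date, some near-optimal control keeps the state in a union of $n$ balls of radius $h$. We prove that ReLU feedbacks with $n$ weights per date then lose at most $h$ in averaged value, both up to logarithms and factors polynomial in the dimensions. The estimate is uniform in the number of time steps, and it needs no density and no regularity of the control. For fixed horizon, Lipschitz constants and diameter of the control set, trajectories of covering dimension $s$ thus allow accuracy $\delta$ with size of order $\delta^{-s}$, up to logarithms and with polynomial dependence on the ambient dimension. The exponent is optimal for networks of polylogarithmic depth. The optimization tolerance remains an additive term.

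**Keywords.** Stochastic optimal control; degenerate diffusions; neural networks; intrinsic dimension; error estimates.

**MSC 2020.** Primary: 93E20, 49M25. Secondary: 68T07, 41A46, 65C30.

## 1 Introduction

Direct policy learning, as proposed by Han and E [10], represents the feedback of a stochastic control problem by neural networks and minimizes the simulated cost. The method is meant for high-dimensional problems, in which the noise is often degenerate and the optimal feedback discontinuous. A basic question is how large the networks must be.

A first group of results bounds the loss by the error made in approximating a good policy. Huré, Pham, Bachouch and Langrené [12] do so for backward algorithms, assuming bounded transition densities. Bokanowski, Prost and Warin [7] treat deterministic problems. The closest work is that of Bokanowski, Chassagneux, Scaratti and Warin [6], whose setting we adopt. For an initial state $\xi$ with $|\xi|\le R$, an $\varepsilon$-optimal feedback $\bar\alpha$, a class $\hat{\mathcal G}_L$ of $L$-Lipschitz maps and any $M>R$, their Theorem 4.6 reads
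$$
\mathbb E|\hat V_0(\xi)-V_0(\xi)|\le C_{T,L}\Big[\Big(\tau\sum_k d^2_{\infty,B_M}(\bar\alpha_k,\hat{\mathcal G}_L)\Big)^{1/2}+\frac{\operatorname{diam}(A)\,(1+\mathbb E|\xi|^2)^{1/2}}{M-R}\Big]+\varepsilon+\eta. \tag{1}
$$
Here $V_0$ is the time-discrete value, $\hat V_0$ is the value of the trained policy, $\tau$ is the time step, and $\eta$ is the optimization tolerance. The constant $C_{T,L}$ can grow exponentially in $L^2$, and the value of $L$ needed for a given $\varepsilon$ is not estimated. As the authors point out [6, Remark 4.13], no rate in the size of the networks follows.

Other recent rates rely on a regular policy. He, Filipović and Gonon [11] obtain the rate $(\text{width})^{-1/2}$ for random features, under a Fourier condition that makes the benchmark policy Lipschitz. The network bounds of Vu, Xu, Zhang and Zhang [23] assume a Lipschitz optimal selector, and their exponents depend on the ambient dimension.

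A second group of results constructs regular near-optimal feedbacks. Pradhan and Yüksel [20] prove qualitative results for nondegenerate diffusions. Berry, Bonalli and Pfeiffer [4] obtain Lipschitz constants of order $1/\varepsilon$ for a class of risk-averse problems with uncontrolled elliptic noise. Kunisch and Vásquez-Varas [14] consider deterministic systems.

In function approximation, networks are known to adapt to the dimension of the set on which accuracy is required [17, 18]. Such results do not apply directly to control. The optimal feedback may be discontinuous, and changing the feedback changes the set of visited states.

This paper replaces the regularity of the policy by the geometry of its trajectories. Let $\bar X$ be the state under any $\varepsilon$-optimal control, and let $\Gamma_k$ be any sets of at most $n$ points. Under the assumptions of [6] on the coefficients, Theorem 4.5 gives
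$$
\mathbb E|\hat V_0(\xi)-V_0(\xi)|\le C\Big[dm\,h\log K+\mathbb P\big(\max_k\operatorname{dist}(\bar X_k,\Gamma_k)>h\big)\Big]+\varepsilon+\eta
$$
for ReLU networks with $Cn(d+d_A)\log^2K$ weights per date, followed by the projection onto the control set. Here $h\in(0,1]$, and $d,m,d_A$ are the dimensions of the state, the noise and the control. The integer $K$ is at least $\max\{2,d,m,R,1/h\}$, where $R$ now bounds $\|\xi\|_{L^2}$ and the dynamics at the origin. The constant $C$ depends only on the horizon, the regularity constants of the data and the diameter of the control set. It depends neither on the time step nor on the Lipschitz constant of any policy.

There are three consequences.

- If the trajectories stay in sets of covering dimension $s$, accuracy $\delta$ needs about $\delta^{-s}$ weights per date, with a factor polynomial in $d$. For an arbitrary problem with bounded initial state, every exponent $s>d$ works. This supplies the rate left open in [6], uniformly in the time step (Theorem 4.8).
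- The estimate extends to continuous time, with a feedback made of polynomially many networks in $K$ (Theorem 4.9).
- The linear dependence on $n$ cannot be improved, up to logarithms, for networks of polylogarithmic depth (Theorem 5.1).

The proof does not approximate a given feedback. It constructs a randomized policy that follows a guide, in the sense of Krasovskii and Subbotin [13]. A feedback cannot remember the guide, so the guide is drawn again at every date. The main observation is that this costs nothing if the new draw is a Blahut–Arimoto step [1, 5] for a suitable free energy, while the dynamics increase that free energy only slowly. Rate–distortion kernels were used for information-constrained control in [8, 21].

To turn the randomized policy into networks, we use the Poisson representation of a kernel [15, 16] and the polyhedral approximation of the Euclidean norm of Ben-Tal and Nemirovski [3]. Small random shifts of the input then give stability, in the spirit of asymptotic couplings [9].

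Sections 2 and 3 describe the problem and the algorithm. Section 4 proves the upper bounds and Section 5 the lower bound. Technical results are in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean and Frobenius norms, $B_r$ for the closed ball of radius $r$ about the origin, and $[\varphi]$ for a Lipschitz constant. We set $d_{\infty,B}(\psi,\hat{\mathcal G})=\inf_{\psi'\in\hat{\mathcal G}}\sup_B|\psi-\psi'|$ and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$. The quadratic Wasserstein distance between the laws of two random vectors is $\mathcal W_2$.

## 2 Continuous-time setting

Let $w$ be an $m$-dimensional Brownian motion with respect to a filtration $(\mathcal F_t)$, and let $\xi$ be an $\mathcal F_0$-measurable vector in $\mathbb R^d$. An admissible control is a progressively measurable process $\alpha$ with values in $A\subset\mathbb R^{d_A}$. Its state and cost are given by
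$$
\mathrm dy_t=b(t,y_t,\alpha_t)\,\mathrm dt+\sigma(t,y_t,\alpha_t)\,\mathrm dw_t,\quad y_0=\xi,\qquad
\mathcal J(\alpha)=\mathbb E\Big[\int_0^Tf(t,y_t,\alpha_t)\,\mathrm dt+g(y_T)\Big].
$$

**Assumption 2.1.** There are $\Lambda,R\ge1$ with the following properties.

1. The set $A$ is non-empty, compact and convex, and $\operatorname{diam}(A)\le\Lambda$.
2. We have $[g]\le\Lambda$, and each $\varphi\in\{b,\sigma,f\}$ satisfies
$$|\varphi(t,x,a)-\varphi(t',x',a')|\le\Lambda\big(|t-t'|^{1/2}+|x-x'|+|a-a'|\big).$$
3. We have $\mathbb E|\xi|^2\le R^2$, and $|b(t,0,a)|+|\sigma(t,0,a)|\le R$ for all $t,a$.

These are Assumptions 2.1 and 2.3 of [6], with the constants named and with a square-integrable initial state. They hold throughout. The constants $C,C_0,C_1,C_2$ depend only on $T$ and $\Lambda$, and $C$ may change from line to line. We fix a point $a_*\in A$.

## 3 Discrete-time setting and feedback formulation

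### 3.1 Discrete-time setting

Let $N\ge1$, $\tau=T/N$, $t_k=k\tau$ and $Z_{k+1}=(w_{t_{k+1}}-w_{t_k})/\sqrt\tau$. Set
$$F_k(x,a,z)=x+\tau b(t_k,x,a)+\sqrt\tau\,\sigma(t_k,x,a)z.$$
A discrete control is a sequence of $\mathcal F_{t_k}$-measurable, $A$-valued variables $a_k$. Its state and cost are
$$X_0=\xi,\qquad X_{k+1}=F_k(X_k,a_k,Z_{k+1}),\qquad J(a)=\mathbb E\Big[\sum_{k<N}\tau f(t_k,X_k,a_k)+g(X_N)\Big].$$
For a standard Gaussian vector $Z$, expanding the square gives
$$\mathbb E|F_k(x,a,Z)-F_k(x',a',Z)|^2\le(1+C\tau)|x-x'|^2+C\tau|a-a'|^2. \tag{2}$$

Let $U_k(x)$ be the cost of the constant control $a_*$ from $(t_k,x)$, so that $U_N=g$. The following standard bounds are proved in Appendix A.1.

**Lemma 3.1.** Consider any filtration in which each $Z_{k+1}$ is adapted, standard Gaussian and independent of the past. Write $\mathbb E^j$ for the conditional expectation at date $j$. Let $X_{k+1}=F_k(X_k,a_k,Z_{k+1})+r_{k+1}$, where $a$ and $r$ are adapted and $|r_k|\le1/N$. Then, for $j\le l$,
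$$\mathbb E^j\max_{j\le k\le l}|X_k-X_j|^2\le C(t_l-t_j)(R+|X_j|)^2, \tag{3}$$
$$[U_j]\le C_0,\qquad\Big|\mathbb E^j\Big[\sum_{k=j}^{N-1}\tau f(t_k,X_k,a_k)+g(X_N)\Big]-U_j(X_j)\Big|\le C_0\mathbf 1_{j<N}. \tag{4}$$

### 3.2 Feedback policies and algorithm

Let $\mathcal G$ be the set of Borel maps from $\mathbb R^d$ to $A$. A policy $\alpha\in\mathcal G^N$ acts by $a_k=\alpha_k(X_k)$. We write $J(\alpha)$ for its cost and $\tilde J(x,\alpha)$ for its cost from the point $x$. The value is $V_0(x)=\inf_\alpha\tilde J(x,\alpha)$. A single policy attains this infimum for every $x$, and $\mathbb EV_0(\xi)=\min J$; see [6, Section 3.2]. A discrete control $\bar a$ is *$\varepsilon$-optimal* if $J(\bar a)\le\mathbb EV_0(\xi)+\varepsilon$.

We analyze Algorithm 3.2 of [6].

**Algorithm 3.2.** Given $\hat{\mathcal G}\subseteq\mathcal G$ and $\eta>0$, find $\hat\alpha\in\hat{\mathcal G}^N$ with $J(\hat\alpha)\le\inf_{\hat{\mathcal G}^N}J+\eta$. Return $\hat V_0=\tilde J(\cdot,\hat\alpha)$.

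A *ReLU architecture* is a directed acyclic graph of units. A hidden unit computes the positive part of an affine function of its predecessors, and an output unit computes an affine function. The *size* is the number of weights and biases, and the *depth* is the length of a longest path.

An architecture defines the class $\mathcal N$ of maps $\Pi_A\circ\Phi$. Here $\Phi$ is computed by the network, and $\Pi_A$ is the Euclidean projection onto $A$, a fixed output layer that is not counted in the size. We write $\mathcal N_L=\{\psi\in\mathcal N:[\psi]\le L\}$. This class is invariant under translations of the input.

## 4 Convergence analysis

Fix $n\ge1$, $h\in(0,1]$ and an integer $K\ge\max\{2,d,m,R,1/h\}$. Set
$$p=K^{-100},\qquad\kappa=K^{-3},\qquad\phi(v)=(h^2+|v|^2)^{1/2}.$$
The exponents of $K$ are not optimized. They affect the error bound and the size of each network only through constant factors.

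A *Gibbs kernel* consists of finitely many points $(x_i,a_i)\in B_{K^2}\times A$, where the $x_i$ lie in a union of $n$ balls of radius $h$, together with probabilities
$$\pi(i\mid o)=\frac{\omega_i\,e^{-\lambda\phi(o-x_i)/h}}{\sum_j\omega_j\,e^{-\lambda\phi(o-x_j)/h}},\qquad o\in\mathbb R^d.$$
Here $\omega_i>0$ and $0<\lambda\le C_1$. The constant $C_1$ is fixed in the proof of Proposition 4.2. The number of points is not restricted.

Let $\mathcal R\subseteq\{1,\dots,N-1\}$ have at most $K^2$ elements, and let $\gamma$ be the uniform law on $B_\kappa$. Gibbs kernels $\pi_0,\dots,\pi_{N-1}$ define the *auxiliary chain*
$$
\begin{gathered}
Y_0=\xi+pu_0,\qquad O_k=Y_k+\zeta_k,\qquad I_k\sim\pi_k(\cdot\mid O_k),\\
Y_{k+1}=F_k(Y_k,a_{I_k},Z_{k+1})+\tfrac pN u_{k+1}.
\end{gathered}\tag{5}
$$
The $u_k$ are independent and uniform on $B_1$. The shift $\zeta_k$ is drawn independently from $\gamma$ when $k\in\{0\}\cup\mathcal R$, and equals $\zeta_{k-1}$ otherwise. We write $J^\pi$ for the expected cost of $(Y_k,a_{I_k})$.

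We first control the entropy of this chain. Let $\mathrm{vol}$ be Lebesgue measure, normalized by $\mathrm{vol}(B_1)=1$. A pair $(Y,\zeta)$ is *regular* if $\mathbb E|Y|<\infty$ and it has a bounded density $\rho$ with respect to $\mathrm{vol}\otimes\gamma$. Its entropy is $H(Y,\zeta)=-\mathbb E\log\rho(Y,\zeta)$.

The chain rule reads $H(Y,\zeta)=H(\zeta)+H(Y\mid\zeta)$, and $H(\zeta)\le0$ because $\gamma$ is a probability measure. Since $\int e^{-|y|/(mh)}\,\mathrm{vol}(\mathrm dy)=(mh)^dd!$, Gibbs' inequality gives, for every $x\in\mathbb R^d$,
$$hH(Y,\zeta)\le hH(Y\mid\zeta)\le\tfrac1m\,\mathbb E|Y+\zeta-x|+hd\log(dm). \tag{6}$$
As $H(Y,\zeta)\ge-\log\|\rho\|_\infty$, all these entropies are finite.

**Lemma 4.1 (Entropy estimate).** Let $(Y,\zeta)$ be regular, and let $u$ be independent of it and uniform on $B_1$. For $a\in A$, set $Y^z=F_k(Y,a,z)+\frac pNu$. Let $\mathsf g$ be the standard Gaussian law on $\mathbb R^m$. Then, for every $x$,
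$$h\int H(Y^z,\zeta)\,\mathsf g(\mathrm dz)\ge hH(Y,\zeta)-C\tau\big(\mathbb E|Y+\zeta-x|+dm\,h\log K\big).$$

*Proof.* The map $y\mapsto F_k(y,a,z)-y$ has Lipschitz constant at most $\ell(z)=\Lambda(\tau+\sqrt\tau|z|)$. Let $M_z(y)$ be its Jacobian matrix, which exists for almost every $y$.

Suppose that $\ell(z)\le1/2$. Then $F_k(\cdot,a,z)$ is a bi-Lipschitz bijection. Adding independent noise does not decrease entropy, so a change of variables gives
$$H(Y^z,\zeta)-H(Y,\zeta)\ge\mathbb E\log\det(I+M_z(Y))\ge\mathbb E\operatorname{tr}M_z(Y)-d\,\ell(z)^2.$$
The last step applies $\log|1+\mu|\ge\operatorname{Re}\mu-|\mu|^2$, valid for $|\mu|\le1/2$, to the eigenvalues. The trace is the sum of $\tau\operatorname{div}b\ge-d\Lambda\tau$ and a term linear in $z$. The linear term integrates to zero over the symmetric set $\{\ell\le1/2\}$. Since $\int\ell^2\,\mathrm d\mathsf g\le Cm\tau$, this set contributes at least $-Cdm\tau$.

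For the other $z$, we use $H(Y^z\mid\zeta)\ge d\log(p/N)$ and (6) to get
$$H(Y^z,\zeta)-H(Y,\zeta)\ge-\frac{\mathbb E|Y+\zeta-x|}{mh}-d\log\frac{dmN}{p}.$$
Markov's inequality for $\ell^2$ and $\ell^4$ gives $\mathsf g(\ell>1/2)\le Cm\tau\min\{1,m/N\}$. Since $\min\{1,m/N\}\log N\le1+\log m$, the claim follows. ∎

The next result is the core of the paper. Consider a discrete control $\bar a$ with state $\bar X$, and non-empty sets $\Gamma_0,\dots,\Gamma_{N-1}\subset\mathbb R^d$ of at most $n$ points each. Put
$$P_{\rm exit}=\mathbb P\Big(\max_{k<N}\operatorname{dist}(\bar X_k,\Gamma_k)>h\Big).$$

**Proposition 4.2.** For every such $\bar a$, $(\Gamma_k)$ and $\mathcal R$, there are Gibbs kernels with
$$J^\pi\le J(\bar a)+C\big(dm\,h\log K+P_{\rm exit}\big).$$

*Proof.* **Step 1: a finite description of the reference control.** Write $\bar Z$ for the noise driving $\bar X$. Set $S_k=\{x\in B_{K^2}:\operatorname{dist}(x,\Gamma_k)\le h\}$ for $k<N$, and $S_N=\emptyset$. Let $\theta$ be the first $k$ with $\bar X_k\notin S_k$. By (3), $\mathbb P(\theta<N)\le P_{\rm exit}+Ch$.

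By compactness, $\{\theta>k\}$ splits, up to a null set, into finitely many events $E_i\in\mathcal F_{t_k}$ of positive probability, $i\in\mathcal I_k$, with points $(x_i,a_i)\in S_k\times A$ such that
$$|\bar X_k-x_i|+|\bar a_k-a_i|\le h/N\quad\text{on }E_i. \tag{7}$$
We take the index sets $\mathcal I_k$ disjoint.

Let $\bar U_k=U_k+C_0\mathbf 1_{k<N}$. Define $\bar v_k$ on $\{\theta\ge k\}$, backward in $k$, by
$$\bar v_k=\bar U_k(\bar X_k)\ \text{ on }\{\theta=k\},\qquad \bar v_k=c_i:=\mathbb E\big[\tau f(t_k,\bar X_k,\bar a_k)+\bar v_{k+1}\mid E_i\big]\ \text{ on }E_i.$$
Telescoping and (4) give
$$\mathbb E\bar v_0=\mathbb E\Big[\sum_{k<\theta}\tau f(t_k,\bar X_k,\bar a_k)+\bar U_\theta(\bar X_\theta)\Big]\le J(\bar a)+2C_0\,\mathbb P(\theta<N). \tag{8}$$
On $\{\theta\ge k\}$, let $\bar G_k=(\bar X_k,\bar v_k,\bar\jmath_k)$. Here $\bar\jmath_k=i$ on $E_i$, and $\bar\jmath_k=\dagger$ on $\{\theta=k\}$.

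**Step 2: the guide and the kernels.** We construct the chain (5) together with a guide $G_k=(\chi_k,v_k,j_k)$. The guide is defined up to the first date $\vartheta\le N$ at which $j_k=\dagger$.

Start from $G_0=\bar G_0$, so that $\chi_0=\xi$. At date $k$, draw $I_k$ from $\pi_k(\cdot\mid O_k)$, using no other information. On $\{\vartheta>k,\ I_k=i\}$, draw $(Z_{k+1},G_{k+1})$ from the conditional law of $(\bar Z_{k+1},\bar G_{k+1})$ given $E_i$, independently of everything else. On $\{\vartheta\le k\}$, draw $Z_{k+1}$ from $\mathsf g$.

Since $E_i\in\mathcal F_{t_k}$, the vector $Z_{k+1}$ has law $\mathsf g$ given the past and $I_k$. Hence this construction is a realization of (5).

The kernel $\pi_k$ is chosen as follows. The numbers $\nu_i=\mathbb P(\vartheta>k,\ j_k=i)$, $i\in\mathcal I_k$, depend only on the earlier kernels. Use the points $(x_i,a_i)$ with $\nu_i>0$, and take
$$\omega_i=\nu_ie^{-c_i/h},\qquad\lambda=\lambda_k:=(2C_0+1)(1+C_2\tau)^{N-k}.$$
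The constant $C_2$ is fixed in Step 4, and $C_1=(2C_0+1)e^{C_2T}$. If all $\nu_i$ vanish, use the single point $(0,a_*)$.

On $\{\vartheta\ge k\}$, let $\mathsf H_k$ be the entropy of the conditional law of $(Y_k,\zeta_k)$ given this event and $(I_{k-1},Z_k,G_k)$. For $k=0$ we condition on $G_0$, so that $\mathsf H_0=d\log p$.

These conditional laws are regular. Indeed, given one of the finitely many non-null events $\{\vartheta\ge k,\ I_{k-1}=i\}$, the shift has a bounded density with respect to $\gamma$, and $(Z_k,G_k)$ is independent of $(Y_{k-1},\zeta_{k-1},\zeta_k,u_k)$. The noise $u_k$ then gives a bounded joint density. Thus $\mathsf H_k$ is bounded below, and it is integrable by (6). Define the free energy
$$e_k=\mathbb E\big[v_k+\lambda_k\phi(O_k-\chi_k)-h\mathsf H_k;\ \vartheta\ge k\big].$$

**Step 3: drawing the guide again does not increase the free energy.** We split $e_k$ over $\{\vartheta=k\}$ and $\{\vartheta>k\}$.

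On the first event, $v_k=\bar U_k(\chi_k)$. Also $|Y_k-\chi_k|\le2\phi(O_k-\chi_k)$, because $\kappa\le h$. Apply (6) conditionally with $x=\chi_k$, and use $\lambda_k\ge2C_0+1$. The first part of $e_k$ is then at least
$$\mathbb E\big[\bar U_k(Y_k)-hd\log(dm);\ \vartheta=k\big].$$

For the second part, put $\ell_i(y,\zeta)=c_i+\lambda_k\phi(y+\zeta-x_i)$. For a family $q=(q_i)$ of subprobability densities, define
$$\mathcal E(q)=\sum_i\int q_i\Big(\ell_i+h\log\frac{q_i}{\int q_i}\Big),$$
with all integrals taken against $\mathrm{vol}\otimes\gamma$. Let $q_i$ be the density of $(Y_k,\zeta_k)$ on $\{\vartheta>k,\ j_k=i\}$, so that $\int q_i=\nu_i$. By (7) and the concavity of entropy, the second part of $e_k$ is at least $\mathcal E(q)-\lambda_kh/N$.

Set $\mu=\sum_iq_i$ and $\tilde q_i(y,\zeta)=\mu(y,\zeta)\,\pi_k(i\mid y+\zeta)$. This is the density of $(Y_k,\zeta_k)$ on $\{\vartheta>k,\ I_k=i\}$. Let $\tilde\nu_i=\int\tilde q_i$ and $\mathcal Z=\sum_i\nu_ie^{-\ell_i/h}$. Since $\pi_k(i\mid y+\zeta)=\nu_ie^{-\ell_i/h}/\mathcal Z$, we have
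$$
\begin{aligned}
\mathcal E(q)&=h\int\mu\log\frac\mu{\mathcal Z}+h\sum_i\int q_i\log\frac{q_i}{\tilde q_i},\\
\mathcal E(\tilde q)&=h\int\mu\log\frac\mu{\mathcal Z}-h\sum_i\tilde\nu_i\log\frac{\tilde\nu_i}{\nu_i}.
\end{aligned}
$$
Both sums are relative entropies of measures with equal mass, so they are non-negative. Therefore $\mathcal E(\tilde q)\le\mathcal E(q)$, and
$$e_k\ge\mathbb E\big[\bar U_k(Y_k)-hd\log(dm);\ \vartheta=k\big]+\mathcal E(\tilde q)-\lambda_kh/N. \tag{9}$$
We read $\mathcal E(\tilde q)=0$ when $\mathbb P(\vartheta>k)=0$, in particular for $k=N$.

**Step 4: one step of the dynamics.** Condition on $\{\vartheta>k,\ I_k=i\}$. Write $\mathbb E_i$ for the conditional expectation and $H_i$ for the entropy of the conditional law of $(Y_k,\zeta_k)$. Set $\Phi_i=\mathbb E_i\phi(O_k-x_i)\ge h$. Then
$$\mathcal E(\tilde q)=\sum_i\tilde\nu_i(c_i+\lambda_k\Phi_i-hH_i).$$

Since $|Y_k-x_i|\le2\phi(O_k-x_i)$, the definition of $c_i$ and (7) give
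$$\mathbb E_i\big[\tau f(t_k,Y_k,a_i)+v_{k+1}\big]\le c_i+C\tau\Phi_i. \tag{10}$$

Next, consider
$$F_k(Y_k,a_i,Z_{k+1})+\zeta_k-F_k(x_i,a_i,Z_{k+1})=(O_k-x_i)+\tau b'+\sqrt\tau\,\sigma'Z_{k+1}.$$
Here $|b'|,|\sigma'|\le2\Lambda\phi(O_k-x_i)$, and $Z_{k+1}$ is independent of $(Y_k,\zeta_k)$. Given $(Y_k,\zeta_k)$, the mean of $\phi^2$ at this vector is therefore at most $(1+C\tau)\phi(O_k-x_i)^2$. Moreover, (2) and (7) give $\mathbb E_i|\chi_{k+1}-F_k(x_i,a_i,Z_{k+1})|\le Ch/N$. Using Jensen's inequality, $[\phi]\le1$ and $p\le h\le\Phi_i$, we obtain
$$\mathbb E_i\phi(O_{k+1}-\chi_{k+1})\le(1+C\tau)\Phi_i+2\kappa\mathbf 1_{k+1\in\mathcal R}. \tag{11}$$

Finally, drawing a fresh shift replaces $H(Y,\zeta)$ by $H(Y)\ge H(Y,\zeta)$. Since $(Z_{k+1},G_{k+1})$ is independent of $(Y_k,\zeta_k)$, Lemma 4.1 gives
$$h\,\mathbb E_i\mathsf H_{k+1}\ge hH_i-C\tau(\Phi_i+dm\,h\log K). \tag{12}$$

The constants in (10)–(12) do not depend on $C_2$. We can therefore fix $C_2$ so that $\lambda_k\ge(1+C\tau)\lambda_{k+1}+2C\tau$ for these constants. Summing over $i$ yields
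$$\mathbb E[\tau f(t_k,Y_k,a_{I_k});\vartheta>k]+e_{k+1}\le\mathcal E(\tilde q)+C\tau\,dm\,h\log K+C\kappa\mathbf 1_{k+1\in\mathcal R}.$$

Combine this with (9), sum over $k$, and use $\kappa|\mathcal R|\le h$. By (4),
$$J^\pi\le\mathbb E\Big[\sum_{k<\vartheta}\tau f(t_k,Y_k,a_{I_k})+\bar U_\vartheta(Y_\vartheta)\Big]\le e_0+C\,dm\,h\log K.$$
Since $e_0\le\mathbb E\bar v_0+3\lambda_0h+hd\log(1/p)$, the result follows from (8). ∎

A Gibbs kernel may involve very many points. It can nevertheless be sampled by a small random network.

**Lemma 4.3 (Sampling by networks).** There are a ReLU architecture and a number $L$, depending only on $n,K,d,d_A,T,\Lambda$, with
$$\text{size}\le Cn(d+d_A)\log^2K,\qquad\text{depth}\le C(\log^2K+\log n),\qquad L\le CnK^{102}, \tag{13}$$
and with the following property. For every Gibbs kernel there is a jointly measurable random pair of maps $(\hat a,\psi)\in\mathcal G\times\mathcal N_L$ such that, for all $o\in\mathbb R^d$ and $\rho\ge0$:

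1. $\hat a(o)$ has law $\sum_i\pi(i\mid o)\delta_{a_i}$;
2. with probability at least $1-2p-2C_1\rho/h$, the map $\hat a$ equals $\hat a(o)$ on $o+B_\rho$, and $\psi$ equals $\hat a(o)$ on $(o+B_\rho)\cap B_{2/p}$.

We call $(\hat a,\psi)$ a *sampler* of the kernel.

*Proof.* Let $(T_j,i_j)$ be the points of a Poisson process with intensity $\mathrm dt\otimes\sum_i\omega_i\delta_i$, $t>0$. Give point $j$ the score
$$\mathsf s_j(o)=-\log T_j-\lambda\phi(o-x_{i_j})/h.$$
Let $\hat a(o)=a_{i_j}$ for the point $j$ of highest score, with ties broken by the smallest $T_j$.

For fixed $o$, the numbers $e^{-\mathsf s_j(o)}$ form a homogeneous Poisson process whose marks are independent with law $\pi(\cdot\mid o)$. This proves the first claim. Given the $(r+1)$-th point of this process, the first $r$ points are distributed as ordered independent uniform variables below it. Hence
$$\mathbb P(\text{at least $r$ other scores lie within $t$ of the highest})=(1-e^{-t})^r. \tag{14}$$

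Split the indices into at most $n$ groups, in each of which the $x_i$ have mutual distances at most $2h$. In each group, keep the $r=\lceil e^{2C_1}\log(1/p)\rceil$ Poisson points with smallest $T_j$. If the winner at $o$ is not kept, then $r$ points of its group score within $2C_1$ of it. By (14), this has probability at most $p$.

By (14) with $r=1$, the winner leads by less than $p+2C_1\rho/h$ with probability at most $p+2C_1\rho/h$. Scores are $C_1/h$-Lipschitz. So, outside these two events, a kept point leads by at least $p$ throughout $o+B_\rho$.

Apply Lemma A.1 to the vector $(h,o-x_{i_j})$, whose norm is at most $3/p$ for $o\in B_{2/p}$. For each kept point we obtain a $C_1/h$-Lipschitz network $\hat{\mathsf s}_j$, of size $Cd\log K$ and depth $C\log^2K$, with $|\hat{\mathsf s}_j-\mathsf s_j|\le p/4$ on $B_{2/p}$. Set
$$\psi=\Pi_A\Big(a_*+\sum_{j\text{ kept}}(a_{i_j}-a_*)\Big(1-\tfrac2p\big(\max_{l\text{ kept}}\hat{\mathsf s}_l-\hat{\mathsf s}_j\big)\Big)_+\Big).$$
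At a point of $B_{2/p}$ where a kept point leads by $p$, its coefficient is one and all the others vanish. This proves the second claim.

The maximum is computed by a binary tree of size $Cnr$ and depth $C\log(nr)$. If fewer than $nr$ points are kept, we repeat a score with zero output weight, so that the architecture is fixed. Finally, $[\psi]\le4nr\Lambda C_1/(hp)$ and $r\le C\log K$, which gives (13). ∎

We now remove the randomization and the artificial noise in (5). From here on, $\mathcal N_L$ is the class of Lemma 4.3. We allow any class $\hat{\mathcal G}\subseteq\mathcal G$ such that
$$d_{\infty,B_{1/p}}(\psi,\hat{\mathcal G})<p\qquad\text{for every }\psi\in\mathcal N_L. \tag{15}$$
The main examples are $\hat{\mathcal G}=\mathcal N_L$ and $\hat{\mathcal G}=\mathcal N$.

**Proposition 4.4.** Assume (15). There is a choice of $\mathcal R$, depending only on $N$ and $K$, such that for all Gibbs kernels some $\alpha\in\hat{\mathcal G}^N$ satisfies
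$$J(\alpha)\le J^\pi+Ch.$$
Moreover, $k\mapsto\alpha_k$ is piecewise constant with at most $K^{84}$ pieces.

*Proof.* Since $C(B_{1/p};A)$ is separable, there is a countably valued Borel map $\psi\mapsto\psi^\sharp$ from $\mathcal N_L$ to $\hat{\mathcal G}$ with $|\psi^\sharp-\psi|\le p$ on $B_{1/p}$. We construct a random policy $\alpha$, independent of $\xi$ and of the noise, with $\mathbb EJ(\alpha)\le J^\pi+Ch$. One of its realizations then proves the claim. Let $X$ be its state, and let $D=X-Y$.

**Case $N\le K^{84}$.** Take $\mathcal R=\emptyset$, so that there is a single shift $\zeta$. Let $(\hat a_k,\psi_k)$ be independent samplers of the $\pi_k$, and set $\alpha_k=(\psi_k(\cdot+\zeta))^\sharp$. Realize $Y$ with the actions $\hat a_k(Y_k+\zeta)$, and with the same $\xi$ and $Z$ as $X$.

Let $\varsigma$ be the first date at which the two actions differ by more than $p$, with $\varsigma=N$ if there is none. By (2) and Gronwall's lemma, $\mathbb E|D_{k\wedge\varsigma}|^2\le Cp^2$. The $k$-th sampler is independent of the past, so Lemma 4.3 applies with $\rho=|D_k|$. For $k<N$ it gives
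$$\mathbb P(\varsigma=k)\le2p+\frac{2C_1}h\mathbb E[|D_k|;\varsigma\ge k]+\mathbb P(|X_k|>1/p)\le CpK.$$
Compare the running costs before $\varsigma$, and use (4) at $\varsigma$. This yields
$$\mathbb EJ(\alpha)-J^\pi\le Cp+2C_0\mathbb P(\varsigma<N)\le CK^{-15}\le Ch.$$

**Case $N>K^{84}$.** Cut $\{0,\dots,N-1\}$ into $K^{84}$ consecutive *slots*, whose lengths differ by at most one. Group $K^{33}$ consecutive slots into a *period*, and $K^{49}$ consecutive periods into a *block*. A period lasts at most $2TK^{-51}$. There are $K^2$ blocks, each lasting at most $2Th^2$. Let $\mathcal R$ consist of the non-zero starting dates of the blocks.

For each block, draw a shift $\zeta^X$ from $\gamma$. For each slot, draw a uniform date $k'$ in the slot, and then a sampler $(\hat a,\psi)$ of $\pi_{k'}$. Use the feedback $(\psi(\cdot+\zeta^X))^\sharp$ throughout the slot. The shifts and the draws for different slots are independent.

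At the endpoints of the periods, $(X,\zeta^X)$ and $(Y,\zeta)$ are Markov chains. Consider a period of duration $\Delta$, with starting states $(x,\zeta^X)$ and $(y,\zeta)$, and put
$$\varrho=|x-y|+\frac{|x+\zeta^X-y-\zeta|}h+K^{-8}(R+|x|+|y|).$$
Let $\Xi^X,\Xi^Y$ be the increments over the period, and let $c^X,c^Y$ be the running costs. Lemma A.2 shows that
$$|\mathbb E\Xi^X-\mathbb E\Xi^Y|+|\mathbb Ec^X-\mathbb Ec^Y|\le C\Delta\varrho,\qquad\mathcal W_2^2(\Xi^X,\Xi^Y)\le C\Delta\varrho^2. \tag{16}$$

We couple the two chains, starting from the same $\xi$. At the start of a block, couple the new shifts maximally so that $X+\zeta^X=Y+\zeta$. This fails with conditional probability at most $d|D|/\kappa$. Let $\varsigma$ be the date of the first failure, with $\varsigma=N$ if there is none. Before $\varsigma$, couple the increments over each period optimally for $\mathcal W_2$. These couplings can be chosen measurably [22, Corollary 5.22]. After $\varsigma$, let the chains run independently.

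Fix a block with starting date $k_0$ and duration $\bar\Delta$. Write $\|\cdot\|$ for the $L^2$ norm on the event $\{\varsigma>k_0\}$. Let $D^{(l)}$ be the value of $D$ after $l$ periods of the block. Let $\Delta_l$ and $\varrho_l$ refer to the period starting there, and set $\beta=\|D^{(0)}\|+K^{-7}$.

On $\{\varsigma>k_0\}$, the difference of the shifted states is $D^{(l)}-D^{(0)}$. With (3), this gives
$$\|\varrho_l\|\le C\beta+\frac2h\|D^{(l)}-D^{(0)}\|.$$
Splitting the increments into conditional means and martingale differences, we get from (16)
$$\|D^{(l)}-D^{(0)}\|^2\le C\sum_{l'<l}\Delta_{l'}\|\varrho_{l'}\|^2.$$
Since $\bar\Delta\le2Th^2$, Gronwall's lemma yields $\|D^{(l)}-D^{(0)}\|^2\le C\bar\Delta\beta^2$, and then $\|\varrho_l\|\le C\beta$. The bound on the means in (16) now gives
$$\big|\mathbb E[\langle D^{(0)},D^{(l)}-D^{(0)}\rangle;\varsigma>k_0]\big|\le C\bar\Delta\beta^2.$$
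Consequently,
$$\|D^{(l)}\|^2\le(1+C\bar\Delta)\|D^{(0)}\|^2+C\bar\Delta K^{-14}.$$

The growth rate no longer involves $1/h$. Iterating over the blocks from $|D_0|\le p$, we find $\mathbb E|D_{k\wedge\varsigma}|^2\le CK^{-14}$ at their endpoints. Hence
$$\mathbb P(\varsigma<N)\le CK^2dK^{-7}/\kappa\le C/K\le Ch.$$

Replace the running cost of each period by its conditional mean given the starting state. This does not change either expected cost. By (16), the expected costs before $\varsigma$ differ by at most $CK^{-7}$. By (4), the remaining costs differ by at most $C_0\mathbb E|D_\varsigma|+2C_0\mathbb P(\varsigma<N)\le Ch$. ∎

The two propositions lead to the main theorem.

**Theorem 4.5 (Error estimate).** Let Assumption 2.1 hold. Let $n\ge1$ and $h\in(0,1]$, and let $K\ge\max\{2,d,m,R,1/h\}$ be an integer. Let $\mathcal N_L$ be the ReLU class of Lemma 4.3, which has size at most $Cn(d+d_A)\log^2K$ and depth at most $C(\log^2K+\log n)$. Run Algorithm 3.2 over $\mathcal N_L$, or over any class satisfying (15).

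Then, for every $N\ge1$, every $\varepsilon$-optimal discrete control with state $\bar X$, and all non-empty sets $\Gamma_k\subset\mathbb R^d$ of at most $n$ points,
$$
\mathbb E|\hat V_0(\xi)-V_0(\xi)|\le C\Big[dm\,h\log K+\mathbb P\Big(\max_{k<N}\operatorname{dist}(\bar X_k,\Gamma_k)>h\Big)\Big]+\varepsilon+\eta, \tag{17}
$$
where $C$ depends only on $T$ and $\Lambda$.

**Remark 4.6 (The reference control).** The control may be discontinuous or path-dependent, so one can always take an optimal control and $\varepsilon=0$. The algorithm does not use the sets $\Gamma_k$, which may change arbitrarily with $k$. Nothing is assumed about the states reached by other controls.

**Remark 4.7 (Comparison and limits).** Unlike (1), the estimate (17) has no constant depending on $L$, and (13) gives a sufficient value of $L$. Localization costs the exit probability, rather than its square root, and $\xi$ need not be bounded. On the other hand, (1) and [11] can be better when a very regular optimal feedback exists and the state fills the space. As in [6], we do not bound the work or the number of samples needed to reach the tolerance $\eta$. We do not claim that the factor $dm\log K$ is optimal.

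*Proof of Theorem 4.5.* Choose $\mathcal R$ as in Proposition 4.4, and then the kernels as in Proposition 4.2. For the given control $\bar a$, we obtain $\alpha\in\hat{\mathcal G}^N$ with
$$J(\alpha)\le J(\bar a)+C(dm\,h\log K+P_{\rm exit}). \tag{18}$$
Since $\hat V_0\ge V_0$, the left side of (17) equals $J(\hat\alpha)-\mathbb EV_0(\xi)$. This is at most $J(\alpha)-J(\bar a)+\varepsilon+\eta$. ∎

We next derive rates. For $s>0$, call a set *$s$-dimensional* if, for every $h\in(0,1]$, it is covered by at most $(R/h)^s$ balls of radius $h$. The number $R$ may be enlarged for this purpose. Lipschitz images of an $s$-dimensional cube are examples.

**Theorem 4.8 (Rates).** Let Assumption 2.1 hold, let $\delta\in(0,1/2]$, and set $Q=dmR/\delta$. In each case below there is a ReLU architecture, independent of $N$, for which Algorithm 3.2 gives
$$\mathbb E|\hat V_0(\xi)-V_0(\xi)|\le\delta+\varepsilon+\eta.$$

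1. Suppose that, under some $\varepsilon$-optimal control, the state at each date lies almost surely in an $s$-dimensional set. Then one can take
$$\text{size}\le C^{s+1}(d+d_A)\,Q^s\log^{s+2}Q,\qquad\text{depth}\le C(1+s)\log^2Q.$$
2. Suppose that $\sigma=0$ and that $\xi$ lies almost surely in an $s$-dimensional set. Then the same bounds hold, with $\varepsilon=0$.
3. Suppose only that $|\xi|\le R$, and let $s>d$. Then one can take $\varepsilon=0$, size at most $C'\delta^{-s}$ and depth at most $C'\log^2(1/\delta)$. Here $C'$ depends only on $s,T,\Lambda,R$ and the dimensions.

*Proof.* Take $h=c\delta/(dm\log Q)$ and $K=\lceil Q^2/c\rceil$, where $c\in(0,1/2]$. Then $dm\,h\log K\le Cc\log(1/c)\,\delta$. For $c$ small enough, the first term of (17) is at most $\delta/2$.

In case 1, take $n=\lfloor(R/h)^s\rfloor$. The sets $\Gamma_k$ can be chosen so that $P_{\rm exit}=0$.

In case 2, cover the given set by at most $(CR/h)^s$ balls of radius $h/C$. When $\xi$ lies in a given ball, apply an open-loop sequence that is optimal from its center. By (2), for $C$ large enough, this control is $Ch$-optimal and its state stays within $h$ of the trajectory of that center. Take these trajectories as the sets $\Gamma_k$, and decrease $c$ if necessary.

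In case 3, use an optimal control. For every $r\ge2$, the moment $\mathbb E\max_k|\bar X_k|^r$ is bounded uniformly in $N$ [6, Lemma 4.4]. Let each $\Gamma_k$ be an $h$-net of $B_{h^{-1/r}}$. Then $P_{\rm exit}\le C'h$ and $n\le3^dh^{-d(1+1/r)}$. Choose $r$ with $d(1+1/r)<s$, and decrease $c$ in terms of $C'$. ∎

Because the estimates are uniform in $N$, they pass to continuous time.

**Theorem 4.9 (Continuous time).** Let Assumption 2.1 hold, and let $n,h,K,\mathcal N_L$ be as in Theorem 4.5. Let $\bar\alpha$ be an admissible control with state $\bar y$, and let $\Gamma_t$ be non-empty sets of at most $n$ points. Suppose that $\operatorname{dist}(\bar y_t,\Gamma_t)\le h/2$ for all $t$ on an event $\Omega'$.

Then there is a feedback $\alpha(t,\cdot)\in\mathcal N_L$, piecewise constant in $t$ with at most $K^{84}$ pieces, whose closed-loop cost satisfies
$$\mathcal J(\alpha)\le\mathcal J(\bar\alpha)+C\big(dm\,h\log K+1-\mathbb P(\Omega')\big).$$

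*Proof.* Set $\bar a_0=a_*$ and $\bar a_k=\tau^{-1}\int_{t_{k-1}}^{t_k}\bar\alpha_t\,\mathrm dt$, which lies in $A$ by convexity. As $N\to\infty$, these step controls converge to $\bar\alpha$ in $L^2(\mathrm dt\otimes\mathbb P)$. Doob's inequality and Gronwall's lemma give $\mathbb E\max_k|\bar X_k-\bar y_{t_k}|^2\to0$. Hence $J(\bar a)\to\mathcal J(\bar\alpha)$ and $\limsup P_{\rm exit}\le1-\mathbb P(\Omega')$.

For each $N$, take the policy in (18) with $\hat{\mathcal G}=\mathcal N_L$, and use $\alpha_k$ on $[t_k,t_{k+1})$. The closed-loop equation has Lipschitz coefficients, and its Euler scheme is the discrete chain. The usual strong error estimate gives $|\mathcal J(\alpha)-J(\alpha)|\le C'\sqrt\tau$. Here $C'$ depends on $L$ and the data, but not on $N$ or on the policy. It remains to take $N$ so large that all these discretization errors are at most $h$. ∎

In particular, suppose that $\bar y$ stays in $s$-dimensional sets, and fix $s,T,\Lambda$. Then its cost is matched within $\delta$ by a feedback whose total number of weights is polynomial in $d,m,d_A,R$ and $1/\delta$. We do not claim that the degree of this polynomial is optimal.

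## 5 Optimality of the estimate

The covering number is also necessary, whatever the set carrying the trajectories. The proof uses the VC dimension, as Yarotsky [24] did for function approximation.

**Theorem 5.1 (Lower bound).** Let $A=[-1,1]$ and $h\in(0,1]$. Let $S\subset\mathbb R^d$ be a compact set that cannot be covered by fewer than $n$ balls of radius $h$. Let $\hat{\mathcal G}\subseteq\mathcal G$ be a class for which the sets $\{\psi>0\}$ have VC dimension at most $n/50$.

Then there is a problem satisfying Assumption 2.1 with $\Lambda=2$, all of whose trajectories stay in $S$, such that
$$J(\alpha)-\mathbb EV_0(\xi)\ge Th/8\qquad\text{for all }N\ge1\text{ and }\alpha\in\hat{\mathcal G}^N.$$

*Proof.* The set $S$ contains points $x_1,\dots,x_n$ at mutual distances greater than $h$. To each $\psi\in\hat{\mathcal G}$ attach its sign pattern on these points, counting zero as negative. By the Sauer–Shelah lemma, there are at most $(50e)^{n/50}<e^{n/8}$ patterns.

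By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{-1,1\}^n$. Hence some $(\epsilon_j)\in\{-1,1\}^n$ differs from every pattern in more than $n/4$ places.

Let $\xi$ be uniform on the $x_j$, let $b$, $\sigma$ and $g$ vanish, and set
$$f(t,x,a)=-a\sum_j\epsilon_j\big(h/2-|x-x_j|\big)_+.$$
At $x_j$, the feedback $\psi$ loses $\frac h2(1-\epsilon_j\psi(x_j))\ge0$ per unit time. This is at least $h/2$ wherever the signs disagree. Averaging over $j$ and summing over the dates proves the claim. ∎

A ReLU architecture of size $P\ge2$ and depth $\ell$ has VC dimension $O(P\ell\log P)$ [2], and $\Pi_{[-1,1]}$ preserves signs. An error below $Th/8$ for all such problems therefore requires $P\ell\log P\ge cn$, with an absolute constant $c>0$.

For an integer $s\le d$, take $S=[0,1]^s\times\{0\}$, so that $n$ is of order $h^{-s}$. Then, among networks of polylogarithmic depth, the exponent $s$ in cases 1 and 2 of Theorem 4.8 is optimal. The threshold $d$ in case 3 is optimal in the same sense.

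## A Technical results

### A.1 Proof of Lemma 3.1

Let $\Theta_l$ be the left side of (3). We have $|b|+|\sigma|\le C(R+|x|)$ and $|r_k|\le\tau/T$. The Cauchy–Schwarz and Doob inequalities give
$$\Theta_l\le C\tau\sum_{k=j}^{l-1}\big((R+|X_j|)^2+\Theta_k\big).$$
Gronwall's lemma yields (3).

Let $X'$ start from $X_j$ at date $j$, with the control $a_*$, the same noise and no perturbation. Combine (2) with $|v+r|^2\le(1+\tau)|v|^2+(1+1/\tau)|r|^2$ to get
$$\mathbb E^j|X_{k+1}-X'_{k+1}|^2\le(1+C\tau)\,\mathbb E^j|X_k-X'_k|^2+C\tau.$$
Thus $\mathbb E^j|X_k-X'_k|^2\le C$, and the second bound in (4) follows from the Lipschitz continuity of $f$ and $g$. The first follows from (2) with $a=a'=a_*$. ∎

### A.2 A network for the Euclidean norm

The following construction is due to Ben-Tal and Nemirovski [3].

**Lemma A.1.** For every $l\ge1$ there is a $1$-Lipschitz ReLU network $\mathsf n:\mathbb R^{d+1}\to\mathbb R$, of size $O(dl)$ and depth $O(l\log(d+1))$, such that $|\mathsf n(v)-|v||\le2d\,4^{-l}|v|$ for all $v$.

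*Proof.* In the plane, first take the absolute values of both coordinates. Then, for $j=1,\dots,l$ and $\theta_j=\pi/2^{j+1}$, apply
$$(v_1,v_2)\mapsto\big(v_1\cos\theta_j+v_2\sin\theta_j,\ |v_2\cos\theta_j-v_1\sin\theta_j|\big).$$
Each map is $1$-Lipschitz, preserves the norm, and uses a bounded number of ReLU units. After step $j$, the polar angle lies in $[0,\theta_j]$. The final first coordinate therefore lies between $(1-2\cdot4^{-l})|v|$ and $|v|$.

In $\mathbb R^{d+1}$, arrange $d$ copies of this network in a balanced binary tree. By induction along the tree, the output is $1$-Lipschitz and lies between $(1-2\cdot4^{-l})^d|v|$ and $|v|$. ∎

### A.3 Comparison over one period

**Lemma A.2.** In the case $N>K^{84}$ of the proof of Proposition 4.4, the bounds (16) hold.

*Proof.* Let $t$ be the starting time of the period. Sums over $k$ run over its dates. For a date $k$ and a point $(x_i,a_i)$ of $\pi_k$, write $j=(k,i)$, $a_j=a_i$ and $\bar\pi_j(o)=\frac\tau\Delta\pi_k(i\mid o)$. For $\varphi\in\{b,\sigma,f\}$, set
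$$\bar\varphi(x,o)=\sum_j\bar\pi_j(o)\varphi(t,x,a_j),\qquad\Sigma(x,o)=\Delta\sum_j\bar\pi_j(o)\,\sigma\sigma^\top(t,x,a_j).$$

*Freezing the coefficients.* Consider $X$, and put $o=x+\zeta^X$ and $v=R+|x|$. Let $a_k^0=\hat a(o)$, where $\hat a$ belongs to the sampler of the slot containing $k$. These actions are independent of the noise, and independent from slot to slot.

By (3), $\mathbb P(|X_k-x|>K^{-17})\le CK^{-17}v^2$ and $\mathbb P(|X_k|>1/p)\le Cp^2v^2$. Lemma 4.3 with $\rho=K^{-17}$ then gives $\mathbb E|\alpha_k(X_k)-a_k^0|^2\le CK^{-16}v^2$. Hence
$$\mathbb E|\varphi(t_k,X_k,\alpha_k(X_k))-\varphi(t,x,a_k^0)|^2\le CK^{-16}v^2. \tag{19}$$
The date drawn in each slot is uniform, so $\sum_k\tau\,\mathbb E\varphi(t,x,a_k^0)=\Delta\bar\varphi(x,o)$. Therefore
$$|\mathbb E\Xi^X-\Delta\bar b(x,o)|+|\mathbb Ec^X-\Delta\bar f(x,o)|\le C\Delta K^{-8}v. \tag{20}$$

*Gaussian approximation.* Let $\Xi^0=\sum_k\sqrt\tau\,\sigma(t,x,a_k^0)Z_{k+1}$. By (19) and the orthogonality of martingale differences,
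$$\mathbb E|\Xi^X-\Xi^0|^2\le C\Delta^2v^2+C\Delta K^{-16}v^2\le C\Delta K^{-16}v^2.$$
Given the samplers, $\Xi^0$ is centered Gaussian with covariance $\hat\Sigma=\sum_k\tau\,\sigma\sigma^\top(t,x,a_k^0)$. This matrix has mean $\Sigma=\Sigma(x,o)$. Each slot fills at most a fraction $2K^{-33}$ of the period, so independence gives $\mathbb E|\hat\Sigma-\Sigma|^2\le C\Delta^2K^{-33}v^4$.

The Powers–Størmer inequality [19] bounds $|\hat\Sigma^{1/2}-\Sigma^{1/2}|^2$ by the trace norm of $\hat\Sigma-\Sigma$, which is at most $\sqrt d\,|\hat\Sigma-\Sigma|$. Since $d\le K$, a centered Gaussian vector $G_{x,o}$ with covariance $\Sigma(x,o)$ satisfies
$$\mathcal W_2^2(\Xi^X,G_{x,o})\le C\Delta K^{-16}v^2. \tag{21}$$

The same argument proves (20) and (21) for $Y$, at $(y,o')$ with $o'=y+\zeta$ and $v=R+|y|$. For this, realize its actions by independent samplers and treat each date as a slot. The noises $u_k$ change the increment by at most $p\Delta/T$.

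*Dependence on the starting state.* The form of the kernels gives $|\nabla\bar\pi_j|\le2C_1\bar\pi_j/h$, and hence $|\nabla\sqrt{\bar\pi_j}|\le C_1\sqrt{\bar\pi_j}/h$. Also, $|\varphi(t,x,a_j)-\bar\varphi(x,o)|\le\Lambda^2$. It follows that $\bar\varphi$ is $C$-Lipschitz in $x$ and $C/h$-Lipschitz in $o$. The same holds, in Frobenius norm, for the block row matrix
$$M(x,o)=\Big[\ \bar\sigma(x,o),\ \Big(\sqrt{\bar\pi_j(o)}\,\big(\sigma(t,x,a_j)-\bar\sigma(x,o)\big)\Big)_j\ \Big].$$
This matrix satisfies $\Delta MM^\top=\Sigma$. Applying $\sqrt\Delta\,M(x,o)$ and $\sqrt\Delta\,M(y,o')$ to one standard Gaussian vector gives
$$\mathcal W_2^2(G_{x,o},G_{y,o'})\le C\Delta\big(|x-y|+|o-o'|/h\big)^2.$$
Together with (20), (21) and the triangle inequality, these bounds prove (16). ∎
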